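\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\usepackage[margin=27mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}

\title{\Large\bf A Short Proof for Selective Inference\\ with Known Propensity Scores and Normal Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals built after variable selection have to account for the selection. For a Lasso applied to inverse-probability-weighted outcomes, Ninomiya, Umezu and Takeuchi (2021) constructed such intervals and stated that they control the false coverage rate asymptotically. We give a short and complete proof of their theorem. The setting has independent and identically distributed samples of fixed dimension, a nonsingular design, normal errors, known propensity scores, and shrinking nonempty neighborhoods of diverging size. We also impose a moment condition that their statement omits. For Lipschitz regression functions, it says only that $\E\{\|X\|^2/e(X)\}$ is finite for each propensity score $e$, and a counterexample shows that the theorem is false if it is dropped. The proof consists of one comparison of untruncated normal distributions and one second-moment bound. It requires neither a higher-order expansion nor any control of the truncation limits.
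\end{abstract}

\section{Introduction}
\label{sec1}
A confidence interval loses its usual guarantee when the data have also been used to choose its target. \citet{Berk13} dealt with this by covering all possible targets simultaneously. \citet{Lee16} instead conditioned on the model chosen by the Lasso and obtained an exact pivot from a truncated normal distribution, and \citet{Fithian14} developed the conditional approach in general. A recent account is given by \citet{Neufeld26}. When the pivot is only approximate, its analysis is delicate, because it is a ratio whose denominator can be arbitrarily small. For example, \citet{Tian17}, who treat non-normal errors, impose conditions on the width and location of the truncation interval.

Approximate pivots arise naturally in causal inference, where the outcome contains an unknown function of the confounding variables. A basic example is
\[
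Y_i=T_i\,\mu(X_i)+f(X_i)+\epsilon_i\qquad(1\le i\le n),
\]
in which $T_i\in\{0,1\}$ is the assignment, $f$ is a nuisance function, and one seeks a sparse linear approximation to the causal effect $\mu$. \citet{Zhao17} estimate nuisance regressions and apply the Lasso to the residuals. \citet{NUT21} apply it to inverse-probability-weighted outcomes. They condition on the assignments to get an exact pivot, and then correct its center using averages over neighborhoods. Their main result, Theorem~2 of that paper, is that the resulting intervals have false coverage rate at most $\alpha$ in the limit. The argument, which is the only one we know of, evaluates the variance of the corrected statistic up to $\oP(n^{-3/2})$. It takes the order of the centering error as evident, and it does not spell out the passage from moments to the truncated pivot.

Here we prove that theorem for the same intervals by a shorter route. The assumptions are normal errors, known propensity scores, fixed dimension, and the sampling, neighborhood and moment conditions (C1)--(C3) below. The main simplification is to clear the denominator of the pivot. The event that the pivot is at most $u$ is then a linear inequality in the {\it untruncated} normal distribution. Perturbing that distribution by $\varepsilon$ in total variation changes the joint probability of selection and of this event by at most $\varepsilon$, whatever the truncation set is. It remains only to check that the plug-in mean and variance are correct to first order, and a single second-moment bound does both.

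Several ingredients are borrowed. The conditioning on the assignments is due to \citet{NUT21}, and the reduction to one dimension is due to \citet{Lee16}. The second-moment bound uses the double centering device of \citet{Chen22}, who trace it to work on cross-validation and the Efron--Stein inequality. Coverage errors are weighted by selection probabilities in \citet{Andrews24}, and total variation bounds between normal distributions appear in other post-selection problems in \citet{Leeb09} and \citet{Rasines21}. None of their results is used without proof.

Section~\ref{sec2} sets out the model, the conditions and the intervals. Section~\ref{sec3} contains the whole proof. Section~\ref{sec4}, on which the proof does not depend, gives some extensions and shows that positivity of the propensity scores cannot replace the moment condition. Section~\ref{sec5} concludes.

\section{Preparation}
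\label{sec2}
\subsection{Causal inference model}
\label{sec2_1}
Let $T^{(1)},\ldots,T^{(H)}\in\{0,1\}$ be assignment variables with sum one, and let $X$ be a vector of confounding variables with values in a Borel set $\mathcal X\subset\mathbb R^p$. The outcome is
\begin{equation}
Y=\sum_{h=1}^H T^{(h)}\{g^{(h)}(X)+\epsilon^{(h)}\},\qquad g^{(h)}=\mu^{(h)}+f.
\label{model}
\end{equation}
Each $\epsilon^{(h)}$ is ${\rm N}(0,\sigma^2)$ with known $\sigma^2>0$, is independent of $X$, and is independent of $T^{(h)}$ given $X$. The propensity scores $e^{(h)}(x)=\P(T^{(h)}=1\mid X=x)$ are known and lie in $(0,1)$. For a nonzero contrast with $\sum_hc^{(h)}=0$, the causal effect is $\sum_hc^{(h)}\mu^{(h)}=\sum_hc^{(h)}g^{(h)}$.

Given $n$ independent samples, write $\bm X$ for the $n\times p$ design matrix, $\bm T$ for the collection of all assignments, and $\bm Y$ and $\bm g^{(h)}$ for the vectors $(Y_i)$ and $(g^{(h)}(X_i))$. Put
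\[
\bm T^{(h)}={\rm diag}(T_i^{(h)}),\quad
\bm W^{(h)}={\rm diag}\{T_i^{(h)}/e^{(h)}(X_i)\},\quad
\bm W=\sum_hc^{(h)}\bm W^{(h)},\quad \bm V=\bm W\bm Y.
\]
The event $\{T_i^{(h)}=1\}$ determines all assignments of sample $i$. Hence, given $(\bm T,\bm X)$, the observed errors $\sum_hT_i^{(h)}\epsilon_i^{(h)}$ are independent ${\rm N}(0,\sigma^2)$ variables, and
\begin{equation}
\bm V\mid\bm T,\bm X\ \sim\ {\rm N}\Big(\sum_hc^{(h)}\bm W^{(h)}\bm g^{(h)},\ \sigma^2\bm W^2\Big).
\label{normal}
\end{equation}

Let $\hat\beta^{(h)}=(\bm X'\bm T^{(h)}\bm X)^{-1}\bm X'\bm T^{(h)}\bm Y$. For a deterministic radius $\delta_n\ge0$, define $\cN_i^{(h)}=\{l\ne i:\|X_l-X_i\|\le\delta_n,\ T_l^{(h)}=1\}$, where $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. \citet{NUT21} estimate $\bm g^{(h)}$ by the vector $\bm Y^{(h)*}$ with components
\[
Y_i^{(h)*}=X_i'\hat\beta^{(h)}+\frac1{|\cN_i^{(h)}|}\sum_{l\in\cN_i^{(h)}}(Y_l-X_l'\hat\beta^{(h)}).
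\]
We assume the following for every $h$.
\begin{description}
\item[\rm(C1)] The samples are independent and identically distributed, $p$ and $H$ are fixed, and $\E(XX')$ is finite and nonsingular.
\item[\rm(C2)] $\delta_n\to0$ and $|\cN_1^{(h)}|\to\infty$ in probability. With probability tending to one, no $\cN_i^{(h)}$ is empty.
\item[\rm(C3)] There is a measurable $G:\mathcal X\to[1,\infty)$ such that $|g^{(h)}(\tilde x)-g^{(h)}(x)|\le G(x)$ for all $x,\tilde x\in\mathcal X$ with $\|\tilde x-x\|\le1$, and
\[
\E\{\|X\|^2G(X)^2/e^{(h)}(X)\}<\infty,\qquad \E\{\|X\|\,|g^{(h)}(X)|\}<\infty.
\]
\end{description}
Conditions (C1) and (C2) spell out the framework of \citet{NUT21}, who invert Gram matrices, use the law of large numbers, divide by $|\cN_i^{(h)}|$, and require this size to grow. Their further requirement $|\cN_i^{(h)}|={\rm o}(n)$ is not needed.

They also take $f$ to be Lipschitz, with a linear working model for $\mu^{(h)}$. Only the sum $g^{(h)}$ enters \eqref{model}, so we place the regularity condition on the sum. If $f$ is Lipschitz and each $\mu^{(h)}$ is either Lipschitz or bounded, then $G$ can be a constant and (C3) reduces to
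\begin{equation}
\E\{\|X\|^2/e^{(h)}(X)\}<\infty .
\label{moment}
\end{equation}
This gives the weighted errors finite variance. It is not stated in their paper, but Section~\ref{sec4_3} shows that their theorem fails without it.

Let $\Omega_n$ be the event that every $\bm X'\bm T^{(h)}\bm X$ is nonsingular and no neighborhood is empty. It is determined by $(\bm T,\bm X)$. On $\Omega_n$, both $\bm X'\bm X$ and $\bm X'\bm W^2\bm X$ are nonsingular, the latter because $\bm W^2\succeq c^{(h)2}\bm T^{(h)}$. We will see that $\P(\Omega_n)\to1$, so the intervals may be defined arbitrarily outside $\Omega_n$.

\subsection{Selective inference}
\label{sec2_2}
The selected model $\hat M$ is the support of the minimizer of $\|\bm V-\bm X\beta\|^2/2+\lambda\|\beta\|_1$. The tuning parameter $\lambda>0$ may depend on $n$ and on $(\bm T,\bm X)$. For a nonempty $M\subset\{1,\ldots,p\}$, let $\bm X_M$ consist of the columns in $M$. For $s\in\{-1,1\}^M$, put $\gamma_s(\bm v)=(\bm X_M'\bm X_M)^{-1}(\bm X_M'\bm v-\lambda s)$ and
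\[
B_{M,s}=\big\{\bm v:\ {\rm diag}(s)\gamma_s(\bm v)\ge0,\ \ \|\bm X_{M^{\rm c}}'\{\bm v-\bm X_M\gamma_s(\bm v)\}\|_\infty\le\lambda\big\},\qquad B_M=\bigcup_sB_{M,s}.
\]
By the Karush--Kuhn--Tucker conditions, the Lasso has support $M$ and signs $s$ exactly when $\bm V\in B_{M,s}$ and no coordinate of $\gamma_s(\bm V)$ vanishes. On $\Omega_n$, these coordinates are conditionally normal with positive variance. Thus $\{\hat M=M\}=\{\bm V\in B_M\}$ almost surely on $\Omega_n$.

Fix $j\in M$. Let $a$ be the column of $(\bm X_M'\bm X_M)^{-1}$ that corresponds to $j$, and let $\bm\eta=\bm X_Ma$. The target is $\beta_j^M=\bm\eta'\sum_hc^{(h)}\bm g^{(h)}$ and the statistic is $S=\bm\eta'\bm V$. Suppressing the indices $M$ and $j$, define
\begin{align*}
\kappa&=\bm\eta'\sum_hc^{(h)}\bm W^{(h)}\bm g^{(h)},&
\zeta&=\sigma^2\bm\eta'\bm W^2\bm\eta,\\
\tau&=\bm\eta'\sum_hc^{(h)}(\bm W^{(h)}-\bm I_n)\bm Y^{(h)*},&
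\rho&=\zeta+\sigma^2\sum_hc^{(h)2}\sum_i\eta_i^2\,\frac{1/e^{(h)}(X_i)-1}{|\cN_i^{(h)}|}.
\end{align*}
With $\bm D=\bm W^2\bm\eta/(\bm\eta'\bm W^2\bm\eta)$ and $\bm Z=\bm V-\bm DS$, the truncation set is
\[
\cE=\{y\in\mathbb R:\bm Z+\bm Dy\in B_M\}.
\]
This is the set written $\bigcup_s[\mathcal V^-_{s,j},\mathcal V^+_{s,j}]$ by \citet{NUT21}. Each of those intervals is the section of a polyhedron $B_{M,s}$ along the line, and is understood to be empty when the polyhedron misses the line, in particular when their $\mathcal V^0_{s,j}$ is negative. We never need formulas for the endpoints.

Let $F^{\cE}_{\theta,\rho}$ be the distribution function of ${\rm N}(\theta,\rho)$ conditioned on $\cE$. For $\alpha\in(0,1)$, the interval $[L_j^M,U_j^M]$ is defined on $\{\hat M=M\}$ by
\begin{equation}
F^{\cE}_{L_j^M+\tau,\rho}(S)=1-\frac\alpha2,\qquad F^{\cE}_{U_j^M+\tau,\rho}(S)=\frac\alpha2 .
\label{interval}
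\end{equation}
Our goal is to prove that the false coverage rate
\[
{\rm FCR}_n=\E\bigg(\frac{|\{j\in\hat M:\beta_j^{\hat M}\notin[L_j^{\hat M},U_j^{\hat M}]\}|}{|\hat M|};\ |\hat M|>0\bigg)
\]
satisfies $\limsup_n{\rm FCR}_n\le\alpha$.

\section{Main result}
\label{sec3}
We begin with the effect of a wrong mean and variance on the pivot. Fix values of $(\bm T,\bm X)$ for which $\bm X_M$ has full column rank and $\zeta>0$, and write $\P^\circ$ for the conditional probability. In this step, $B_M$ may be replaced by any Borel set $B$ determined by $(\bm T,\bm X)$. By \eqref{normal}, $S$ and $\bm Z$ are jointly normal, and their covariance is $\sigma^2\bm W^2\bm\eta-\bm D\zeta=\bm0$. Hence, given $\bm Z$, the set $\cE$ is fixed and $S$ has the distribution $Q={\rm N}(\kappa,\zeta)$. Moreover, $\bm V\in B$ if and only if $S\in\cE$. Since $Q$ has no atoms, the probability integral transform gives
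\begin{equation}
\P^\circ\{S\in\cE,\ Q(\cE\cap(-\infty,S])\le t\mid\bm Z\}=t\qquad(0\le t\le Q(\cE)).
\label{pit}
\end{equation}

Let $\hat Q={\rm N}(\hat\theta,\hat\zeta)$ for arbitrary random variables $\hat\theta$ and $\hat\zeta>0$, and let $d=\sup_A|\hat Q(A)-Q(A)|$, where $A$ ranges over Borel sets. Almost surely on $\{S\in\cE\}$, we have $Q(\cE)>0$ and hence $\hat Q(\cE)>0$, so the pivot $\hat F=F^{\cE}_{\hat\theta,\hat\zeta}(S)$ is defined. For $u\in[0,1]$ and a probability measure $\pi$, put
\[
J(\pi)=\pi(\cE\cap(-\infty,S])-u\,\pi(\cE)=(1-u)\,\pi(\cE\cap(-\infty,S])-u\,\pi(\cE\cap(S,\infty)).
\]
The first expression shows that $\hat F-u$ has the sign of $J(\hat Q)$, and the second shows that $|J(\hat Q)-J(Q)|\le d$. On $\{S\in\cE,\ d\le\varepsilon\}$, therefore,
\[
J(Q)<-\varepsilon\quad\Longrightarrow\quad\hat F<u\quad\Longrightarrow\quad\hat F\le u\quad\Longrightarrow\quad J(Q)\le\varepsilon .
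\]
By \eqref{pit}, given $\bm Z$, the event $\{S\in\cE,\ J(Q)<-\varepsilon\}$ has probability at least $uQ(\cE)-\varepsilon$, and the event $\{S\in\cE,\ J(Q)\le\varepsilon\}$ has probability at most $uQ(\cE)+\varepsilon$. The mean of $Q(\cE)$ is $\P^\circ(\bm V\in B)$, so averaging over $\bm Z$ proves the following.

\begin{theorem}
\label{th1}
In model \eqref{model}, condition on values of $(\bm T,\bm X)$ for which $\bm X_M$ has full column rank and $\zeta>0$. For any Borel set $B$, any random $\hat\theta$ and $\hat\zeta>0$, any $u\in[0,1]$ and any $\varepsilon\ge0$,
\[
\big|\P^\circ(\bm V\in B,\ \hat F\le u)-u\,\P^\circ(\bm V\in B)\big|\le\varepsilon+\P^\circ(d>\varepsilon).
\]
The same bound holds with $\hat F<u$ in place of $\hat F\le u$.
\end{theorem}

\noindent
The right-hand side does not involve $B$, and $\hat Q$ may depend on $S$ in any way. The choice $\hat Q=Q$, $\varepsilon=0$ and $B=B_{M,s}$ gives the exact pivot in Theorem~1 of \citet{NUT21}.

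\bigskip
We next compare $(\beta_j^M+\tau,\rho)$ with $(\kappa,\zeta)$. By (C1), (C3) and the law of large numbers, $\bm X'\bm X/n$, $\bm X'\bm T^{(h)}\bm X/n$ and $\bm X'\bm W^2\bm X/n$ converge to finite positive definite matrices, and $\bm X'\bm T^{(h)}\bm Y/n$ converges. Together with (C2), this gives
\begin{equation}
\P(\Omega_n)\to1,\qquad \|a\|=\OP(n^{-1}),\qquad \hat\beta^{(h)}=\OP(1),\qquad 1/\zeta=\OP(n).
\label{lln}
\end{equation}

Fix $h$, drop it from the notation, and take $n$ large enough that $\delta_n\le1$. Define $N_i=\max(|\cN_i|,1)$ and
\[
\xi_i=\frac{T_i}{e(X_i)}-1,\qquad
r_{il}=\begin{pmatrix}Y_l-g(X_i)\\ X_l-X_i\end{pmatrix},\qquad
R_i=\frac1{N_i}\sum_{l\in\cN_i}r_{il},\qquad
\Psi_i=\xi_iX_iR_i'.
\]
On $\Omega_n$, the estimation error is $Y_i^*-g(X_i)=(1,-\hat\beta')R_i$. We will show that $\sum_i\Psi_i=\oP(n^{1/2})$.

The vector $R_i$ depends on sample $i$ only through $X_i$, and $\E(\xi_i\mid X_i)=0$. Hence $\Psi_i$ has mean zero given all the other samples. For $k\ne i$, let $R_i^{-k}$ and $\Psi_i^{-k}$ be computed with sample $k$ deleted. Then $\Psi_i^{-k}$ also has mean zero given all samples other than $i$, and it does not depend on sample $k$. Thus $\Psi_i^{-k}$ is orthogonal to both $\Psi_k$ and $\Psi_k^{-i}$, and likewise with $i$ and $k$ exchanged. In the Frobenius inner product,
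\[
\E\langle\Psi_i,\Psi_k\rangle=\E\langle\Psi_i-\Psi_i^{-k},\Psi_k-\Psi_k^{-i}\rangle
\le\tfrac12\E\|\Psi_i-\Psi_i^{-k}\|^2+\tfrac12\E\|\Psi_k-\Psi_k^{-i}\|^2 .
\]
The bounds that follow show that all these moments are finite.

Put $v_i=\sigma^2+G(X_i)^2+1$ and $b_i=N_i^{-1}\sum_{l\in\cN_i}\{g(X_l)-g(X_i)\}$. Given $(\bm T,\bm X)$, each $r_{il}$ with $l\in\cN_i$ has second moment at most $v_i$, and so does any average of these vectors. The difference $R_i-R_i^{-k}$ equals $(r_{ik}-R_i^{-k})/N_i$ if $k\in\cN_i$, and is zero otherwise. Using the conditional independence of the errors for the first bound, we get
\[
\E(\|R_i\|^2\mid\bm T,\bm X)\le b_i^2+\delta_n^2+\frac{\sigma^2}{N_i},\qquad
\sum_{k\ne i}\E(\|R_i-R_i^{-k}\|^2\mid\bm T,\bm X)\le\frac{4v_i}{N_i}.
\]
Expanding the square now gives
\begin{equation}
\E\Big\|\sum_i\Psi_i\Big\|^2\le\sum_i\E\bigg\{\xi_i^2\|X_i\|^2\bigg(b_i^2+\delta_n^2+\frac{5v_i}{N_i}\bigg)\bigg\}.
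\label{second}
\end{equation}

We have $b_1\to0$ in probability. This is immediate if $g$ is continuous or if $\delta_n=0$.\footnote{For general $g$, use the Lebesgue--Besicovitch theorem \citep[Section~1.7]{Evans92}: if $\nu$ is a finite Borel measure on $\mathbb R^p$ and $g$ is locally $\nu$-integrable, then for $\nu$-almost every $x$, the $\nu$-average of $|g-g(x)|$ over the closed ball of radius $\delta$ about $x$ tends to zero as $\delta\downarrow0$. Take $\nu$ to be the law of $X$ given $T=1$. It is equivalent to the law of $X$ because $e>0$, and $g$ is locally bounded on $\mathcal X$ by (C3). Given $X_1$ and the index set $\cN_1$, each neighbor is drawn from $\nu$ conditioned on the ball about $X_1$. Hence $\E(|b_1|\mid X_1)$ is at most that average, and tends to zero almost surely.} The $n$ terms on the right of \eqref{second} are equal, and by (C2) the integrand for $i=1$ tends to zero in probability. It is at most $6\xi_1^2\|X_1\|^2v_1$, which is integrable by (C3) because $\E(\xi_1^2\mid X_1)=1/e(X_1)-1$. By dominated convergence, the right-hand side of \eqref{second} is ${\rm o}(n)$, and so $\sum_i\Psi_i=\oP(n^{1/2})$. Since $N_i$ does not involve $T_i$ and $v_i\ge1$, the same bound yields
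\[
\E\sum_i\|X_i\|^2\,\frac{1/e(X_i)-1}{N_i}=\E\sum_i\frac{\xi_i^2\|X_i\|^2}{N_i}={\rm o}(n).
\]

Restore the index $h$, and let $[\,\cdot\,]_M$ keep the rows in $M$. On $\Omega_n$, the definitions and the inequality $|\eta_i|\le\|a\|\,\|X_i\|$ give
\begin{align}
\beta_j^M+\tau-\kappa&=\sum_hc^{(h)}\sum_i\eta_i\xi_i^{(h)}\{Y_i^{(h)*}-g^{(h)}(X_i)\}
=\sum_hc^{(h)}a'\Big[\sum_i\Psi_i^{(h)}\Big]_M\begin{pmatrix}1\\-\hat\beta^{(h)}\end{pmatrix},
\label{center}\\
0\le\rho-\zeta&\le\sigma^2\|a\|^2\sum_hc^{(h)2}\sum_i\|X_i\|^2\,\frac{1/e^{(h)}(X_i)-1}{N_i^{(h)}}.\nonumber
\end{align}
By \eqref{lln}, these quantities are $\oP(n^{-1/2})$ and $\oP(n^{-1})$, respectively, while $1/\zeta=\OP(n)$. We have proved the following.

\begin{lemma}
\label{lem1}
In model \eqref{model} under (C1)--(C3), for every nonempty $M$ and every $j\in M$,
\[
(\beta_j^M+\tau-\kappa)/\zeta^{1/2}\to0\qquad\text{and}\qquad\rho/\zeta\to1
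\]
in probability.
\end{lemma}

\noindent
The lemma involves no conditioning on the selected model, and no rate is required of $\delta_n$ or of the neighborhood sizes.

\bigskip
It remains to combine the two results. Take $\hat Q={\rm N}(\beta_j^M+\tau,\rho)$ and $B=B_M$. Total variation distance is invariant under affine maps, and by Scheff\'e's lemma the distance from ${\rm N}(m,w)$ to ${\rm N}(0,1)$ tends to zero as $(m,w)\to(0,1)$. Lemma~\ref{lem1} therefore gives $d\to0$ in probability. Integrate the bound of Theorem~\ref{th1} over $\Omega_n$, let $n\to\infty$, and then let $\varepsilon\to0$. With $u=\alpha/2$ and $u=1-\alpha/2$, we obtain
\begin{equation}
\P\big(\hat M=M,\ \hat F\notin[\alpha/2,1-\alpha/2]\big)=\alpha\,\P(\hat M=M)+{\rm o}(1).
\label{joint}
\end{equation}

To invert the pivot, note that by \eqref{pit}, almost surely on $\Omega_n\cap\{\hat M=M\}$, the set $\cE$ has positive Lebesgue measure on both sides of $S$. We can write
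\[
\frac{F^{\cE}_{\theta,\rho}(S)}{1-F^{\cE}_{\theta,\rho}(S)}
=\frac{\int_{\cE\cap(-\infty,S]}\exp\{\theta(y-S)/\rho-y^2/(2\rho)\}\,{\rm d}y}
{\int_{\cE\cap(S,\infty)}\exp\{\theta(y-S)/\rho-y^2/(2\rho)\}\,{\rm d}y}.
\]
As $\theta$ runs over $\mathbb R$, the numerator decreases continuously and strictly from $\infty$ to $0$, and the denominator increases in the same way from $0$ to $\infty$. Hence the equations \eqref{interval} have unique solutions, and
\begin{equation}
\beta_j^M\notin[L_j^M,U_j^M]\quad\Longleftrightarrow\quad\hat F\notin[\alpha/2,1-\alpha/2].
\label{invert}
\end{equation}
Finally,
\[
{\rm FCR}_n=\sum_{M\ne\emptyset}\frac1{|M|}\sum_{j\in M}\P(\hat M=M,\ \beta_j^M\notin[L_j^M,U_j^M]),
\]
and the number of terms does not depend on $n$. Substituting \eqref{invert} and \eqref{joint} completes the proof of the main theorem.

\begin{theorem}
\label{th2}
Assume model \eqref{model}, with normal errors and known propensity scores, and conditions (C1)--(C3). For any positive tuning parameters determined by $n$ and $(\bm T,\bm X)$, the intervals \eqref{interval} satisfy
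\[
{\rm FCR}_n=\alpha\,\P(\hat M\ne\emptyset)+{\rm o}(1),\qquad\text{and hence}\qquad\limsup_{n\to\infty}{\rm FCR}_n\le\alpha .
\]
Moreover, if $j\in M$ and $\liminf_n\P(\hat M=M)>0$, then $\P(\beta_j^M\in[L_j^M,U_j^M]\mid\hat M=M)\to1-\alpha$.
\end{theorem}

\noindent
The bound on the upper limit is Theorem~2 of \citet{NUT21}. It needs no lower bound on selection probabilities, since \eqref{joint} is divided by $\P(\hat M=M)$ only for the last assertion.

\section{Extension}
\label{sec4}
\subsection{Case of unknown variance and other selection methods}
\label{sec4_1}
The variance of $\hat Q$ entered the proof only through the convergence of its ratio to $\zeta$. Under (C1)--(C3), Theorem~\ref{th2} therefore remains true with $\rho$ replaced by $\rho\hat\sigma^2/\sigma^2$ or by $\zeta\hat\sigma^2/\sigma^2$, where $\hat\sigma^2>0$ is any consistent estimator of $\sigma^2$. Here $\lambda$ must still be determined by $n$ and $(\bm T,\bm X)$. Likewise, the Lasso entered only through the identity $\{\hat M=M\}=\{\bm V\in B_M\}$. It can be replaced by any measurable selection rule based on $(\bm V,\bm T,\bm X)$, with $B_M$ the set of values of $\bm V$ at which that rule selects $M$.

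\subsection{Case of non-identically distributed samples}
\label{sec4_2}
Let the samples be independent and follow \eqref{model} with common $g^{(h)}$ and $e^{(h)}$, but let the $X_i$ have arbitrary, possibly degenerate, distributions on one bounded subset of $\mathbb R^p$, with $p$ fixed. Assume that each $g^{(h)}$ is Lipschitz, and that each $e^{(h)}$ and the smallest eigenvalue of $n^{-1}\sum_i\E(X_iX_i')$ are bounded away from zero. Assume also that $\delta_n\to0$ and $\min_{i,h}|\cN_i^{(h)}|\to\infty$ in probability.

By Chebyshev's inequality, the three normalized Gram matrices preceding \eqref{lln} have eigenvalues bounded away from zero and infinity with probability tending to one, and \eqref{lln} follows. Inequality \eqref{second} does not use identical distributions, and its right-hand side is now ${\rm O}(n)\,\E(\delta_n^2+1/\min_iN_i)={\rm o}(n)$. Thus Theorem~\ref{th2} holds in this setting too, which includes fixed designs.

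\subsection{Case of heavy-tailed weights}
\label{sec4_3}
The theorem does not extend to all positive propensity scores. Take $p=1$, $H=2$, $(c^{(1)},c^{(2)})=(-1,1)$, $\sigma=1$, $X$ uniform on $(1,2)$, and
\[
f=\mu^{(1)}=0,\qquad\mu^{(2)}(x)=x,\qquad e^{(2)}(x)=(x-1)^{5/2}/2,\qquad\delta_n=1/\log n .
\]
Then $\E\{e^{(2)}(X)^{-r}\}$ is finite exactly when $r<2/5$, so \eqref{moment} fails. Given $X_i$, each neighborhood size is binomial, with success probability between $\delta_n^{7/2}/7$ and $2\delta_n$. By Chernoff's inequality and a union bound, all the sizes lie between $n^{3/4}$ and $3n\delta_n$ with probability tending to one. Hence (C1) and (C2) hold.

Let $\lambda$ be the median of the distribution of $\bm X'\bm V$, and put $t=\lambda/(\bm X'\bm X)$. The target is $\beta_1^{\{1\}}=1$, the truncation set is $\cE=\{y:|y|\ge t\}$, and $\P(S>t)=1/2$. Also, $1/(4n)\le\eta_i\le2/n$.

The weights have finite moments of order $4/3$. The Marcinkiewicz--Zygmund law \citep[Section~2.5]{Durrett19} states that an average of $n$ independent copies of a variable with finite moment of order $r\in(1,2)$ differs from its mean by ${\rm o}(n^{1/r-1})$ almost surely. Apply it with $r=4/3$ to $X_iV_i$, to $\E(X_iV_i\mid\bm T,\bm X)$ and to $X_i^2$, all of which have mean $\E(X^2)$. It follows that $\lambda>0$ for large $n$, and that $S$, $\kappa$ and $t$ are all $1+\oP(n^{-1/4})$.

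Since $g^{(h)}$ is linear, $Y_i^{(h)*}-g^{(h)}(X_i)$ is a neighborhood average of errors plus a term that is $\OP(n^{-1/2})$ uniformly in $i$. Its maximum modulus is therefore $\OP(n^{-3/8}\sqrt{\log n})$. As $\sum_i|\eta_i\xi_i^{(h)}|=\OP(1)$, the first equality in \eqref{center} shows that $\hat\theta=\beta_1^{\{1\}}+\tau$ is also $1+\oP(n^{-1/4})$.

The variance $\rho$ is too large for this scale. The sample with the smallest $X_i$ has $X_i-1=\OP(n^{-1})$ and contributes at least $(X_i-1)^{-5/2}/(16n^3)$ to $\rho$. Hence $\rho^{-1/2}=\OP(n^{1/4})$. For an upper bound, use $\sum_iz_i\le(\sum_iz_i^r)^{1/r}$, valid for $z_i\ge0$ and $0<r\le1$. With $r=2/3$ for the squared weights and $r=3/8$ for $1/e^{(h)}(X_i)$, it gives
\[
\zeta=\OP(n^{-2+3/2}),\qquad\rho-\zeta=\OP(n^{-2-3/4+8/3}),
\]
so $\rho\to0$ in probability. Consequently, in probability,
\[
(S-t)/\rho^{1/2}\to0,\qquad(\hat\theta-t)/\rho^{1/2}\to0,\qquad(\hat\theta+t)/\rho^{1/2}\to\infty .
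\]
The mass of ${\rm N}(\hat\theta,\rho)$ on $\cE$ thus tends to $1/2$, while on the event $\{S>t\}$ its mass on $\cE\cap(-\infty,S]$ tends to zero. On that event the pivot tends to zero, so by \eqref{invert} the interval misses the target with probability tending to one. Since $\P(S<-t)\to0$, we arrive at the following.

\begin{theorem}
\label{th3}
There is a model \eqref{model} with bounded $X$, linear regression functions and propensity scores in $(0,1)$, satisfying (C1), (C2) and $\max_{i,h}|\cN_i^{(h)}|=\oP(n)$, and there is a deterministic sequence of tuning parameters of order $n$, such that ${\rm FCR}_n\to1/2$ for every $\alpha\in(0,1)$.
\end{theorem}

\section{Conclusion}
\label{sec5}
Under (C1)--(C3), with normal errors and known propensity scores, the false coverage theorem of \citet{NUT21} follows from two facts. The joint probability of selection and noncoverage is stable under total variation perturbations of the untruncated normal distribution, and a leave-one-out neighborhood average makes the perturbation vanish. The polyhedral form of the selection event and the variance correction in $\rho$ play no role in the asymptotic guarantee, whereas the moment condition cannot be omitted.

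We have not treated estimated propensity scores, non-normal errors, growing $p$, or conditional coverage given a model whose selection probability tends to zero. Theorem~\ref{th1} allows the weights to be any functions of $(\bm T,\bm X)$, so the first of these problems comes down to finding a counterpart of Lemma~\ref{lem1}.

\end{document}
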